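# Boosted Sampling with Amortized Cost Shares

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gupta, Pál, Ravi and Sinha proved that an α-approximation algorithm with β-strict cost shares for a sub-additive problem yields an (α+β)-approximation for its two-stage stochastic version. In their model the demand distribution is a black box, and all prices rise by a common factor σ.

We extend their theorem to cost shares that are strict only in an *amortized* sense: an augmentation may also be paid from a nonnegative credit. If the initial credit is counted in α and is at most κ times the optimum, we obtain the ratio $\alpha+\beta+\sqrt{2\beta\kappa}$. The case κ = 0 contains their theorem, and we show that beating α+β under their hypotheses is NP-hard in general.

The weaker hypothesis holds with α = β = 2 and κ = 1 whenever the clients are 0–1 proper functions on a graph. A refined bound gives a 5.19-approximation for all these problems under arbitrary distributions. They include stochastic STEINER FOREST, for which only large constants were known. With $k$ stages and fixed uniform inflation factors we obtain the ratio $2k^2$; the previous bound for STEINER FOREST was exponential in $k$. Our algorithms are randomized, with expected running time polynomial in the input size and the total inflation.

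## 1. INTRODUCTION

A planner who buys early pays low prices but has to guess the demand. One who waits learns the demand but pays more. In *two-stage stochastic optimization*, the planner first buys elements while able only to sample from a distribution π on client sets. The actual clients are then drawn from π, and whatever they still need is bought at σ times the original price.

In stochastic STEINER FOREST, for instance, the elements are edges and each client is a pair of vertices to be connected. The pairs may be correlated in any way.

Gupta, Pál, Ravi and Sinha [10] introduced *boosted sampling* for such problems: serve the union of about σ samples in the first stage, and augment later. Their main theorem gives the ratio α+β if the underlying α-approximation algorithm has β-strict cost shares. Strictness requires every group of new clients to pay for its own augmentation, up to the factor β.

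This requirement is difficult to meet for forests. A new client with a negligible share may force two old trees to be joined. However, two trees can be joined only once, which suggests amortizing such payments.

**Our Results.** We allow augmentations to draw on a credit. Credit spent in the second stage is inflated like any other cost, so we add a step that spends it early.

1. *Sample.* Solve the problem for the union of about σ samples.
2. *Rehearse.* Draw a random number of further samples. Augment the solution for each in turn, still at first-stage prices.
3. *Recourse.* Augment once more for the actual clients.

**Informal Main Result 1.1** *Suppose a sub-additive problem has an algorithm whose cost plus initial credit is at most α times the optimum. Suppose the initial credit is at most κ times the optimum, and the cost shares are β-strict in the amortized sense. Then the stochastic problem has an $(\alpha+\beta+\sqrt{2\beta\kappa})$-approximation.*

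The precise statement is Theorem 3.1. Section 4 verifies its hypothesis for all the constrained forest problems of Goemans and Williamson [5] given by proper functions. For this class, no cost-sharing assumption remains. Section 5 treats more than two stages.

| Setting (arbitrary distributions) | Earlier bound | This paper |
|---|---|---|
| Sub-additive problems | α+β, strict shares [10] | $\alpha+\beta+\sqrt{2\beta\kappa}$, amortized shares |
| Steiner forest, two stages | large constant [7, 8] | 5.19 |
| Proper functions, two stages | no constant known to us | 5.19 |
| Steiner forest, $k$ stages | $O(1)^k$ [8] | $2k^2$, also for proper functions |

*Figure 1.1: Summary of results.*

Section 6 explains why we weaken the hypothesis of [10] instead of lowering its ratio: under that hypothesis alone, α+β is optimal unless NP = RP. We do not improve the ratios known for rooted Steiner tree, vertex cover or facility location.

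**Related Work.** Strict cost shares originate with Gupta, Kumar, Pál and Roughgarden [9]. For Steiner forest, [10] obtained the ratio 8 when clients appear independently, and left arbitrary distributions open. Fleischer et al. [3] lowered 8 to 5. Their bound also needs independence, and in that special case it is better than ours.

The closest results are those of Gupta and Kumar. They gave the first constant for arbitrary distributions [7]. They later constructed fully strict shares [8], which also give $O(1)^k$ for $k$ stages through the framework of [11]. The two-stage ratios are stated as $O(1)$. The later one rests on an analysis of a greedy algorithm that gives a factor of 96 already for the deterministic problem. For rooted Steiner tree, $O(k)$ is known for $k$ stages [11, 12].

We borrow several ideas.

- Moat growing and its degree count come from [1, 5].
- Könemann et al. [14] used fixed lifetimes and equal splitting of the dual for Steiner forest. Our Lemma 4.6 extends their dual bound to proper functions.
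- Our credit for forests is a version of the *width* potential of [6, 8].
- Proper functions appear as online requests in [15].
- Online algorithms were started from a sample in [4], and randomly simulated for rent-or-buy in [2].
- The exponential density that ends our rehearsal is that of randomized ski rental [13].

## 2. MODEL AND NOTATION

A problem Π has a finite universe $U$ of clients and a finite set $X$ of elements with nonnegative additive costs $c$. Each $S\subseteq U$ has a nonempty family $\mathsf{Sols}(S)\subseteq 2^X$ of solutions, the cheapest of which costs $\mathrm{opt}(S)$. As usual, $\emptyset\in\mathsf{Sols}(\emptyset)$, and adding elements or dropping clients preserves feasibility.

Throughout, Π is *sub-additive*: if $F\in\mathsf{Sols}(S)$ and $F'\in\mathsf{Sols}(S')$, then $F\cup F'\in\mathsf{Sols}(S\cup S')$.

In $\mathsf{Stoc}(\Pi)$ we are given $\sigma\ge1$ and sample access to π. We choose $F_0$, observe $S\sim\pi$, and choose $F_S$ with $F_0\cup F_S\in\mathsf{Sols}(S)$. The objective is $\mathbf E[c(F_0)+\sigma c(F_S)]$. Fix an optimal policy $(F_0^*,F_S^*)$ and write
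$$Z_0=c(F_0^*),\qquad Z_r=\sigma\,\mathbf E[c(F_S^*)],\qquad Z^*=Z_0+Z_r .$$

### 2.1 Amortized cost sharing

A *cost-sharing function* gives each $j\in S$ a share $\xi(S,j)\ge0$. For $T\subseteq S$, put $\xi(S,T)=\sum_{j\in T}\xi(S,j)$. The function is *fair* if $\xi(S,S)\le\mathrm{opt}(S)$ for all $S$.

In [10], a fair ξ is *β-strict* for an algorithm $\mathcal A$ if, for all $D$ and $T$, the solution $\mathcal A(D)$ can be efficiently augmented to serve $D\cup T$ at cost at most $\beta\,\xi(D\cup T,T\setminus D)$.

**Definition 2.1** An *$(\alpha,\beta,\kappa)$-scheme*, with $\beta>0$, consists of a fair ξ and two polynomial-time procedures that maintain a growing set $F\subseteq X$. Every history of calls has a *credit* $\Phi\ge0$, and the following hold.

**A1.** $\mathsf{Init}(D)$ produces $F\in\mathsf{Sols}(D)$ with
$$c(F)+\Phi\le\alpha\,\mathrm{opt}(D)\qquad\text{and}\qquad\Phi\le\kappa\,\mathrm{opt}(D).$$

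**A2.** Each later call $\mathsf{Add}(T)$ changes $(F,\Phi)$ to $(F',\Phi')$, with $F\subseteq F'\in\mathsf{Sols}(T)$ and
$$c(F')-c(F)+\Phi'-\Phi\ \le\ \beta\,\xi(D\cup T,\,T\setminus D). \tag{2.1}$$

The scheme is *cumulative* if (2.1) also holds with $D$ replaced by any subset of the clients presented before the call.

Neither ξ nor Φ has to be computable. For randomized procedures, read the inequalities in expectation conditioned on the past; the proofs are unchanged.

**Remark 2.2** An α-approximation $\mathcal A$ with β-strict shares gives an $(\alpha,\beta,0)$-scheme. Take $\Phi\equiv0$ and $\mathsf{Init}=\mathcal A$, and let $\mathsf{Add}(T)$ add the augmentation of $\mathcal A(D)$ for $T$.

## 3. APPROXIMATION VIA AMORTIZED COST SHARING

### 3.1 Algorithm: Boost-and-Rehearse

A single augmentation can consume all the credit. We stop rehearsing at a random time, so that the real augmentation is unlikely to be the one that does.

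**Algorithm Boost-and-Rehearse$(t,\Delta)$**

1. Let $D$ be the union of $\mathrm{Poisson}(\sigma t)$ independent samples from π. Call $\mathsf{Init}(D)$.
2. Draw $\theta\in[0,\Delta]$ with density $e^\theta/(e^\Delta-1)$, taking $\theta=0$ if $\Delta=0$. Call $\mathsf{Add}$ on each of $\mathrm{Poisson}(\sigma\theta)$ fresh samples. Buy the resulting $F$ in the first stage.
3. When $S$ is revealed, call $\mathsf{Add}(S)$ and buy the new elements.

The expected number of samples is at most $\sigma(t+\Delta)$.

**Theorem 3.1** *Let Π be sub-additive and have an $(\alpha,\beta,\kappa)$-scheme.*

*(a) Let $\Delta\ge0$ solve $e^\Delta-1-\Delta=\kappa/\beta$. Then Boost-and-Rehearse$(1,\Delta)$ approximates $\mathsf{Stoc}(\Pi)$ within*
$$\alpha+\beta+\beta\Delta\ \le\ \alpha+\beta+\sqrt{2\beta\kappa}.$$

*(b) If the scheme is cumulative, then for all $t,\Delta>0$ the ratio of Boost-and-Rehearse$(t,\Delta)$ is at most*
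$$\max\left\{\alpha-\kappa+\frac{\kappa+\beta\ln(1+\Delta/t)}{1-e^{-\Delta}},\ \ (\alpha-\kappa)t+\frac{\kappa t+\beta\Delta}{1-e^{-\Delta}}\right\}.$$

The proof uses a standard identity. Let $N\sim\mathrm{Poisson}(\mu)$, and let $x,x_1,x_2,\dots$ be i.i.d. and independent of $N$. Since $n\Pr[N=n]=\mu\Pr[N=n-1]$, every nonnegative function $h$ of a point and a multiset satisfies
$$\mathbf E\sum_{i=1}^N h\big(x_i,\{x_j\}_{j\le N,\,j\ne i}\big)=\mu\,\mathbf E\,h\big(x,\{x_j\}_{j\le N}\big). \tag{3.1}$$

The next lemma is the sampling argument of [10] in Poisson form.

**Lemma 3.2** *For $s>0$, let $D_s$ be the union of $\mathrm{Poisson}(\sigma s)$ samples, and let $S$ be a fresh sample. Then*
$$\mathbf E\,\mathrm{opt}(D_s)\le Z_0+sZ_r,\qquad \sigma\,\mathbf E\,\xi(D_s\cup S,S\setminus D_s)\le Z_0/s+Z_r .$$

PROOF. Call the samples $S_1,\dots,S_N$. By sub-additivity, $F_0^*\cup\bigcup_iF^*_{S_i}$ serves $D_s$. This gives the first bound.

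The sets $S_i\setminus\bigcup_{j\ne i}S_j$ are disjoint, so by fairness their shares in $D_s$ sum to at most $\mathrm{opt}(D_s)$. By (3.1), this sum has expectation $\sigma s\,\mathbf E\,\xi(D_s\cup S,S\setminus D_s)$. Dividing by $s$ gives the second bound. □

**Proof of Theorem 3.1:** Feasibility follows from A2. If $\kappa=0$ in part (a), there is no rehearsal and no initial credit. Lemma 3.2 with $s=1$ then bounds the two stages by $\alpha Z^*$ and $\beta Z^*$. So assume $\Delta>0$.

Let the rehearsal samples arrive as a Poisson process of rate σ on $[0,\Delta]$, which the algorithm stops at the independent time θ. Let $C(s)$ be the expected value of $c(F)$ at time $s$ in the unstopped process. Let $b(s)$ be σ times the expected cost of adding one fresh sample at time $s$.

**The two stages together:** Arrivals are independent of the past, so $C(s)=C(0)+\int_0^sb$. Given θ, the first stage costs $C(\theta)$ in expectation and the second costs $b(\theta)$. Put $\eta=1/(1-e^{-\Delta})$. The expected total cost is
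$$\int_0^\Delta\frac{e^s\,(C(s)+b(s))}{e^\Delta-1}\,ds=\frac{e^\Delta C(\Delta)-C(0)}{e^\Delta-1}=C(0)+\eta\,\big(C(\Delta)-C(0)\big). \tag{3.2}$$

**The cost of rehearsing:** Sum (2.1) over all arrivals in $[0,\Delta]$. The credits telescope, and the final credit is nonnegative.

By Lemma 3.2, shares accrue at expected rate at most $Z_0/t+Z_r$. For a cumulative scheme we may use all earlier samples in place of $D$. The rate at time $s$ is then at most $Z_0/(t+s)+Z_r$. Writing $\Phi_0$ for the initial credit, we get
$$C(\Delta)-C(0)\le\mathbf E\,\Phi_0+\beta(\ell Z_0+\Delta Z_r),$$
where $\ell=\Delta/t$ in general, and $\ell=\ln(1+\Delta/t)$ for a cumulative scheme.

**The initial solution:** Since $\eta\ge1$, property A1 and Lemma 3.2 give
$$C(0)+\eta\,\mathbf E\,\Phi_0\le\big(\alpha+(\eta-1)\kappa\big)(Z_0+tZ_r).$$
Therefore (3.2) is at most
$$\big[\alpha-\kappa+\eta(\kappa+\beta\ell)\big]Z_0+\big[(\alpha-\kappa)t+\eta(\kappa t+\beta\Delta)\big]Z_r .$$
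This proves (b).

In (a) we have $t=1$, $\ell=\Delta$ and $\kappa+\beta\Delta=\beta(e^\Delta-1)$. Both brackets then equal $\alpha-\kappa+\beta e^\Delta=\alpha+\beta+\beta\Delta$. Finally, $\Delta^2/2\le e^\Delta-1-\Delta=\kappa/\beta$. ■

## 4. STOCHASTIC CONSTRAINED FORESTS

Let $G=(V,E)$ be a connected undirected graph with edge costs $c\ge0$. A function $f:2^V\to\{0,1\}$ is *proper* if

- $f(V)=0$;
- $f(A)=f(V\setminus A)$ for all $A$;
- a disjoint union of sets of value 0 has value 0.

Taking complements shows that
$$A\subseteq A'\ \text{ and }\ f(A)=f(A')=0\quad\Longrightarrow\quad f(A'\setminus A)=0. \tag{4.1}$$

For an edge set $F$, let $\deg_F(A)$ count the edges of $F$ that *cross* $A$, meaning that they have exactly one end in $A$. Let $F[A]$ be the set of edges of $F$ inside $A$. We say that $F$ *satisfies* $f$ if all components of $(V,F)$ have value 0. Equivalently, $\deg_F(A)\ge f(A)$ for all $A$.

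In CONSTRAINED FOREST, the elements are edges and each client is a proper function, given by an evaluation oracle. A solution must satisfy every client. The problem is sub-additive. Examples of clients include:

- *Steiner forest:* $f(A)=1$ when $A$ separates a given pair.
- *Containing a $T$-join:* $f(A)=1$ when $|A\cap T|$ is odd, for a given $T$ of even size.
- *Point-to-point connection:* given equally many sources and sinks, $f(A)=1$ when $A$ contains unequal numbers of them.

**Theorem 4.1** CONSTRAINED FOREST *has a cumulative $(2,2,1)$-scheme.*

Apply Theorem 3.1(b) with $t=0.783$ and $\Delta=1$. The two terms are
$$1+\frac{1+2\ln(1+1/0.783)}{1-1/e}<5.19\qquad\text{and}\qquad0.783+\frac{2.783}{1-1/e}<5.19 .$$

**Theorem 4.2** *For arbitrary π, there is a randomized 5.19-approximation for* Stoc(CONSTRAINED FOREST), *and hence for* Stoc(STEINER FOREST). *It draws fewer than $1.8\sigma$ samples in expectation and runs in time polynomial in the graph and the client sets it sees.*

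The rest of this section proves Theorem 4.1.

### 4.1 Moats and lifetimes

Given *lifetimes* $\lambda:V\to\mathbb R_{\ge0}$, define the process $\mathsf{Grow}(c,\lambda)$ as follows. Each vertex has a radius $r_v$, initially 0. An edge $uv$ is *tight* if $r_u+r_v\ge c_{uv}$. The *moats* at time τ are the vertex sets of the components formed by the tight edges. A moat is *active* at time τ if it contains a vertex $v$ with $\lambda(v)>\tau$. Radii in active moats grow at unit rate, and the others stay fixed.

Moats only merge, so the moats of all times form a laminar family. There are $O(|V|)$ events, each a merge or the end of a lifetime.

Let $y_M$ be the total time for which $M$ is an active moat, and let $Y(c,\lambda)=\sum_My_M$. Until $u$ and $v$ share a moat, $r_u+r_v$ equals the total growth of the moats crossed by $uv$. Hence every edge set $H$ satisfies
$$\sum_My_M\deg_H(M)\le c(H). \tag{4.2}$$
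Equality holds if each edge of $H$ is tight at the moment its ends first share a moat.

**Lemma 4.3** *If $c'\le c$ and $\lambda'\ge\lambda$, then at every time each moat of $\mathsf{Grow}(c,\lambda)$ lies inside a moat of $\mathsf{Grow}(c',\lambda')$.*

PROOF. Whenever the radii satisfy $r'\ge r$, the moats are nested as claimed. Every vertex growing in the first process is then growing in the second. So $r'\ge r$ persists to the next event of either process, and the lemma follows by induction. □

For a client $f$, run the same process with costs $c$, but call a moat active when it has $f$-value 1. This is the process of [5], and we call its moats *$f$-moats*. Let $\lambda_f(v)$ be the first time at which the $f$-moat of $v$ has value 0. This time is finite, since $G$ is connected and $f(V)=0$.

**Lemma 4.4** *This process coincides with $\mathsf{Grow}(c,\lambda_f)$. Moreover, $V$ has a partition into classes $Q$ with the following properties.*

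1. *$f(Q)=0$, and $\lambda_f$ has a constant value $\tau_Q$ on $Q$.*
2. *$Q$ lies in one $f$-moat at time $\tau_Q$.*
3. *$Q$ meets at least two active $f$-moats at every earlier time.*

PROOF. Let $N$ be an $f$-moat at time τ. If $N$ contains a vertex of lifetime greater than τ, then $f(N)=1$. Otherwise $N$ is covered by $f$-moats of value 0 from times at most τ. The maximal ones partition $N$, so $f(N)=0$. Thus the two activity rules agree.

For a vertex $v$, put $\tau=\lambda_f(v)$ and let $N$ be its $f$-moat at time τ. The class of $v$ is $Q=\{u\in N:\lambda_f(u)=\tau\}$. These classes partition $V$ and have property 2.

Every $u\in N\setminus Q$ has $\lambda_f(u)<\tau$. Its $f$-moat $N_u$ at time $\lambda_f(u)$ has value 0 and misses $Q$. The maximal sets $N_u$ partition $N\setminus Q$, so (4.1) gives $f(Q)=0$.

Suppose $Q\subseteq N'$ for an $f$-moat $N'$ of a time before τ. By laminarity, $N_u\subseteq N'$ for each $u\in N'\setminus Q$. So $N'$ is a disjoint union of $Q$ and sets $N_u$, and $f(N')=0$. This contradicts $\lambda_f(v)=\tau$. Hence $Q$ meets at least two $f$-moats at each time before τ, and these are active because $\lambda_f=\tau$ on $Q$. □

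### 4.2 Buying edges

For a client set $S$, let $\lambda_S=\max_{f\in S}\lambda_f$, with $\lambda_\emptyset=0$. Define
$$\Phi(F,\lambda)=2\sum_{K\text{ a component of }(V,F)}\ \max_{v\in K}\lambda(v).$$
Let $c^F$ be the cost vector $c$ with the edges of $F$ set to zero.

**Procedure $\mathsf{Buy}(F,S)$**

1. Run $\mathsf{Grow}(c^F,\lambda_S)$. At time 0 and at each merge, add tight edges to a forest $B$ so that every moat is spanned by a subtree of $B$.
2. Start with $H=B$. While $\deg_H(M)=1$ for some set $M$ that is an inactive moat at some time, delete the edge of $H$ crossing $M$.
3. Return $F'=F\cup H$.

**Lemma 4.5** *$F'$ satisfies every client in $S$, and*
$$c(F')-c(F)+\Phi(F',\lambda_S)\le2\,Y(c^F,\lambda_S).$$

PROOF. We first prove the following statement.

(∗) *Let $P$ be a path in $B$ whose ends both have lifetime at least τ. If $H$ contains every edge of $P$ that joins two different time-τ moats, then $P\subseteq H$.*

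Suppose not. Let $e$ be the first edge of $P$ to be deleted, and let $M$ be the set responsible. The edge $e$ lies inside a time-τ moat and crosses $M$, so $M$ is a moat only before time τ. Since $M$ was inactive at such a time, it contains neither end of $P$. So $P$ crosses $M$ at least twice. All of $P$ was present when $e$ was deleted, which is a contradiction.

**Feasibility:** Let $Q$ be a class of a client $f\in S$. By Lemmas 4.3 and 4.4, $Q$ lies in one moat at time $\tau_Q$, and $\lambda_S\ge\tau_Q$ on $Q$. By (∗), $H$ connects $Q$. Each component of $F'$ is therefore a disjoint union of classes of $f$, and has value 0.

**Cost:** Fix τ and contract the time-τ moats. Then $B$ remains a forest, and $H$ becomes a subforest $H_\tau$ in which no inactive node has degree 1.

Suppose there are $a(\tau)$ active nodes, lying in $m(\tau)$ components of $H_\tau$. In these components every inactive node has degree at least 2. So the degrees of the active nodes sum to at most $2a(\tau)-2m(\tau)$. The equality case of (4.2) gives
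$$c(F')-c(F)=c^F(H)\le2\,Y(c^F,\lambda_S)-2\int_0^\infty m(\tau)\,d\tau .$$

By (∗), two vertices of lifetime greater than τ that lie in one component of $H_\tau$ are connected in $H$. So at most $m(\tau)$ components of $F'$ contain such a vertex. Integrating over τ gives $\Phi(F',\lambda_S)\le2\int_0^\infty m(\tau)\,d\tau$. □

### 4.3 The cost shares

A client $f$ is *alive* in a set $M$ at time τ if $\lambda_f(v)>\tau$ for some $v\in M$. To define $\xi(S,\cdot)$, run $\mathsf{Grow}(c,\lambda_S)$. At each instant, split the growth of every active moat equally among the clients of $S$ alive in it. Thus $\xi(S,S)=Y(c,\lambda_S)$.

**Lemma 4.6 (Fairness)** *For every set $S$ of proper functions, $Y(c,\lambda_S)\le\mathrm{opt}(S)$.*

Weak duality does not prove this, because a moat can keep growing when no client needs an edge across it. We first deduce the theorem and then prove the lemma.

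**Proof of Theorem 4.1:** Let $R$ be the set of clients presented so far, and let the credit be $\Phi(F,\lambda_R)$. Define
$$\mathsf{Init}(D)=\mathsf{Buy}(\emptyset,D),\qquad \mathsf{Add}(T)=\mathsf{Buy}(F,R\cup T).$$
Both return feasible solutions by Lemma 4.5.

**Property A1:** Lemmas 4.5 and 4.6 give $c(F)+\Phi\le2\,\mathrm{opt}(D)$. To obtain $\kappa=1$, it suffices to show that $\Phi\le c(F)$.

Let $K$ be a component of $F$, with largest lifetime $\lambda_f(v)$ for some $f\in D$ and $v\in K$. By the proof of Lemma 4.5, $K$ contains the class of $v$ for $f$. By Lemma 4.4, $F[K]$ therefore crosses at least two active $f$-moats at every time before $\lambda_f(v)$. Inequality (4.2) for $\mathsf{Grow}(c,\lambda_f)$ gives $c(F[K])\ge2\lambda_f(v)$. Now sum over $K$.

**Property A2:** Fix any $D\subseteq R$. At time τ, the active moats of $\mathsf{Grow}(c^F,\lambda_{R\cup T})$ are of two kinds.

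- *Some client of $R$ is alive in the moat.* Then the moat contains a whole component of $F$ on which the maximum of $\lambda_R$ exceeds τ. The total growth of such moats is at most $\Phi(F,\lambda_R)/2$.
- *No client of $R$ is alive in the moat.* Then a client of $T$ is alive in it. By Lemma 4.3, it contains an active moat of $\mathsf{Grow}(c,\lambda_{D\cup T})$. All growth of that smaller moat at time τ is charged to $T\setminus D$. Disjoint moats contain different smaller moats, so the total growth of this kind is at most $\xi(D\cup T,T\setminus D)$.

Hence
$$2\,Y(c^F,\lambda_{R\cup T})\le\Phi(F,\lambda_R)+2\,\xi(D\cup T,T\setminus D).$$
Lemma 4.5 now gives (2.1) with $\beta=2$. Since $D\subseteq R$ was arbitrary, the scheme is cumulative. ■

**Proof of Lemma 4.6:** Assume $S\ne\emptyset$. In this proof, "moat" and $y$ refer to $\mathsf{Grow}(c,\lambda_S)$. Let $O$ be an optimal solution for $S$. Call a vertex set *closed* if no edge of $O$ crosses it. A closed set has value 0 for every client in $S$.

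We show by induction on $|W|$ that
$$\sum_{M\subseteq W}y_M\le c(O[W]) \tag{4.3}$$
whenever $W$ is a closed moat or $W=V$. The case $W=V$ is the lemma.

**Removing idle moats:** Choose $f\in S$ to maximize $\max_{v\in W}\lambda_f(v)$. Then $f$ is alive in $W$ whenever $W$ is an active moat.

Call a moat $M\subsetneq W$ *idle* if it is closed and, at some time when it is a moat, $f$ is not alive in it. Let $W_1,\dots,W_p$ be the maximal idle moats. They are disjoint, and $W_0=W\setminus\bigcup_{i\ge1}W_i$ is closed.

Let $\mathcal M$ consist of the moats inside $W$ that lie inside none of $W_1,\dots,W_p$. By induction, (4.3) holds for $W_1,\dots,W_p$. So it remains to prove
$$\sum_{M\in\mathcal M}y_M\le c(O[W_0]). \tag{4.4}$$
For $i\ge1$, each $M\in\mathcal M$ either misses $W_i$ or strictly contains it. Every edge of $O$ crossing $M$ therefore lies in $O[W_0]$.

**A minimal forest for $f$:** Put $g(A)=f(A\cap W_0)$. Since $f(W_0)=0$, property (4.1) shows that $g$ is proper. It is satisfied by $O[W_0]$. Let $J\subseteq O[W_0]$ be an inclusion-minimal set satisfying $g$. We need two facts.

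*(i) If $\deg_J(A)=1$, then $g(A)=1$.*

Deleting the crossing edge splits a component of $J$ into two parts. The set $A$ is the union of one part and other whole components of $J$. If $g(A)=0$, then (4.1) gives both parts $g$-value 0. This contradicts the minimality of $J$.

*(ii) If at time τ a moat $M\in\mathcal M$ contains an active $f$-moat $N$, then $\deg_J(N)\ge1$.*

Take $W_i\subsetneq M$ with $i\ge1$. At some time before τ, $W_i$ was a moat in which $f$ was not alive. By Lemma 4.3, it was then a union of $f$-moats of value 0. The set $N$ is also a union of $f$-moats of that time, so $f(N\cap W_i)=0$. Since $f(N)=1$, it follows that $g(N)=f(N\cap W_0)=1$. Thus $J$ crosses $N$.

**Charging the moats:** By (4.2), the moats of $\mathcal M$ crossed by $O[W_0]\setminus J$ have total growth at most $c(O[W_0]\setminus J)$. Let $\mathcal M'$ consist of the other moats of $\mathcal M$.

Let $M\in\mathcal M'$ be active at time τ. By Lemma 4.3 it is a disjoint union of $f$-moats of that time. Let $n(M,\tau)$ count the active ones. We claim that
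$$\deg_J(M)+n(M,\tau)\ge2. \tag{4.5}$$

- If $\deg_J(M)=1$, then $f(M\cap W_0)=1$ by (i). The set $M\setminus W_0$ is closed, so (4.1) forces $f(M)=1$. Hence $n(M,\tau)\ge1$.
- If $\deg_J(M)=0$, then $M$ is closed and $f(M)=0$. The client $f$ is alive in $M$, because either $M=W$ or $M$ is not idle. So $n(M,\tau)\ge1$. By (4.1), a set of value 0 cannot be partitioned with exactly one part of value 1. Hence $n(M,\tau)\ge2$.

This proves (4.5). Sum it over the active moats in $\mathcal M'$ and integrate over time. The first term contributes at most $c(J)$, by (4.2). The second also contributes at most $c(J)$, by (ii) and (4.2) for $\mathsf{Grow}(c,\lambda_f)$. Therefore $\sum_{M\in\mathcal M'}y_M\le c(J)$, and (4.4) follows. ■

**Remark 4.7** These shares are not β-strict for $\mathsf{Init}$ for any β, so the theorem of [10] does not apply to them. Take a path $a',a,b,b'$ with edge costs $2$, $2+2\varepsilon$ and $2$. Let $D$ contain $n$ clients for each of the pairs $\{a,a'\}$ and $\{b,b'\}$. Then $\mathsf{Init}(D)$ omits the middle edge. A new client $\{a,b\}$ needs that edge, but its share is only $2/(n+1)+2\varepsilon$. The credit makes up the difference by falling from 4 to $2+2\varepsilon$.

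## 5. MORE THAN TWO STAGES

In the $k$-stage model [11], information arrives as a random sequence of states $v_1,\dots,v_k$. The state $v_1$ is fixed, each state records its history, and $v_k$ determines the client set. An oracle samples a successor of any given state. Prices at stage $i$ are multiplied by $p_i=\sigma_1\cdots\sigma_{i-1}$, for fixed numbers $\sigma_j\ge1$. Again $Z^*$ is the optimal expected cost.

**Theorem 5.1** *A sub-additive problem with a cumulative $(\alpha,\beta,\kappa)$-scheme has a randomized $k(\alpha+(k-1)\beta)$-approximation for its $k$-stage version. The expected number of oracle and scheme calls is polynomial in $k$ and $p_k$. For* CONSTRAINED FOREST *the ratio is $2k^2$.*

PROOF. From a state $v$, grow a random tree by giving every node of stage $i<k$ a $\mathrm{Poisson}(\sigma_i)$ number of independent successors. Let $\Gamma(v)$ be the union of the client sets at its stage-$k$ nodes.

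The optimal policy's purchases at all nodes of the tree from $v_1$ together serve $\Gamma(v_1)$. This tree has $p_i$ nodes of stage $i$ in expectation, each distributed like $v_i$. Hence $\mathbf E\,\mathrm{opt}(\Gamma(v_1))\le Z^*$.

For a state $v$ of stage $i$, define $\mathsf{Act}(v)$ as follows.

1. Draw a fresh $\Gamma(v)$ and pass it to $\mathsf{Add}$, or to $\mathsf{Init}$ if $i=1$.
2. If $i<k$, put $q=\sigma_i/(1+\sigma_i)$ and draw $N$ with $\Pr[N\ge n]=q^n$, so that $\mathbf E N=\sigma_i$. Repeat $N$ times: sample a successor $w$ of $v$ and run $\mathsf{Act}(w)$.

At stage $i$, the algorithm runs $\mathsf{Act}(v_i)$ on the real state and buys everything that this call adds. The last call ensures feasibility. The expected total number of samples and calls is $O(k^3p_k)$. Let $x_i$ be the expected cost of stage $i$ before inflation.

**Later stages:** Condition on everything before step 2 of the real call at stage $i$. Let $z_n$ be the expected cost of the $n$-th repetition if the loop ran forever. The loop costs $\sum_{n\ge1}q^nz_n$ in expectation.

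The real call at stage $i+1$ is distributed like repetition $N+1$. It therefore costs $\sum_{n\ge1}(1-q)q^{n-1}z_n$, which is $1/\sigma_i$ times the cost of the loop. So $\sigma_ix_{i+1}\le x_i$, and the total cost is $\sum_ip_ix_i\le kx_1$.

**First stage:** Apply (2.1) to each call nested in $\mathsf{Act}(v_1)$, taking $D$ to be the union of the sets drawn by its enclosing calls. For $i\ge2$, the expected sum of shares over the calls of stage $i$ is
$$p_i\,\mathbf E\,\xi(D\cup T,T\setminus D),\qquad D=\Gamma(w_1)\cup\dots\cup\Gamma(w_{i-1}),\quad T=\Gamma(w_i). \tag{5.1}$$
Here $w_1=v_1,w_2,\dots,w_i$ is a random state sequence, and the sets Γ are independent given this sequence.

Now consider a single tree defining $\Gamma(v_1)$. For a node $w$ of stage $i$, let $T_w$ be the clients at the stage-$k$ nodes in its subtree. Let $D_w$ be the clients at all other stage-$k$ nodes. Applying (3.1) at each of the first $i-1$ levels shows that (5.1) equals
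$$\mathbf E\sum_w\xi(\Gamma(v_1),T_w\setminus D_w).$$
The sets $T_w\setminus D_w$ are disjoint, so fairness bounds this by $Z^*$. Adding A1 and telescoping the credits gives $x_1\le(\alpha+(k-1)\beta)Z^*$. □

## 6. THE TERM α+β CANNOT BE LOWERED

**Theorem 6.1** *For all rational $\alpha,\beta\ge1$ and all $\varepsilon>0$, there is a sub-additive problem Π that has an α-approximation with β-strict shares, and for which approximating $\mathsf{Stoc}(\Pi)$ within $\alpha+\beta-\varepsilon$ is NP-hard.*

PROOF. Choose a large integer $q$, and put $z=\alpha q$, $\sigma=\beta q$ and $K=(\alpha+\beta)^2q$. Let $U$ consist of $N\gg K$ clients. All these numbers are constants.

An instance of Π is given by a CNF formula φ on $n$ variables. Its elements are:

- the $2n$ literals, each of cost $z/n$;
- $e_j$ for each client $j$, of cost 1;
- $a_D$ for each nonempty $D\subseteq U$, of cost $\alpha(z+|D|)$;
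- $b_{D,T}$ for disjoint $D,T\subseteq U$ with $T\ne\emptyset$, of cost $\beta|T|\,(1+z/|D\cup T|)$.

A set $F$ serves client $j$ if it contains one of the following:

- $e_j$ and the $n$ literals of a satisfying assignment;
- some $a_D$ with $j\in D$;
- some $b_{D,T}$ with $j\in T$, together with $a_D$ if $D\ne\emptyset$.

A solution must serve each of its clients, so Π is sub-additive.

**Strict shares:** Say that $e_j$ *names* $j$, that $a_D$ names the clients in $D$, and that $b_{D,T}$ names those in $T$. Every served client is named, and each element costs at least the number of clients it names.

Serving any client requires $n$ literals, some $a_D$, or some $b_{\emptyset,T}$. Each option costs at least $z$ more than the number of clients it names. Hence $\mathrm{opt}(S)\ge z+|S|$ for $S\ne\emptyset$.

It follows that $\mathcal A(D)=\{a_D\}$, with $\mathcal A(\emptyset)=\emptyset$, is an α-approximation. The shares $\xi(S,j)=1+z/|S|$ are fair, and augmenting by $b_{D,T}$ makes them β-strict.

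**The gap:** Let π be uniform on single clients. If φ is satisfiable, then $Z^*\le z+\sigma=(\alpha+\beta)q$.

Suppose φ is unsatisfiable, and consider a first stage $F_0$ of cost less than $K$. It names fewer than $K$ clients. Let $m$ be the largest $|D|$ with $a_D\in F_0$, or 0 if there is none. To serve an unnamed client, the second stage must buy some $a_D$, or some $b_{D,T}$ with $|D|\le m$. Its expected cost is therefore at least
$$(1-K/N)\,\sigma\min\Big\{z,\ \beta\Big(1+\frac z{m+1}\Big)\Big\}.$$

If the minimum is $z$, this is at least $(1-K/N)K$ for large $q$, because $\sigma z=\alpha\beta q^2$. Otherwise $m\ge1$, and the total cost is at least $1-K/N$ times
$$\alpha(z+m)+\beta\sigma+\frac{\beta\sigma z}{m+1}\ \ge\ \alpha z-\alpha+\beta\sigma+2\sqrt{\alpha\beta\sigma z}\ =\ K-\alpha .$$

So $Z^*\ge(1-K/N)(K-\alpha)$ whenever φ is unsatisfiable. Taking $q$ and then $N$ large makes the gap between the two cases exceed $\alpha+\beta-\varepsilon$. □
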